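# Gaussian Approximation of Nonparametric Posteriors: The Exact Contraction Threshold in Regular Models Is $n^{-1/6}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing general Gaussian approximations of a posterior on a Hilbert space require a contraction rate $\varepsilon_n=o(n^{-1/4})$, which in dimension $d$ means $d^2\ll n$. We show that the exact threshold is $n^{-1/6}$, or $d^{3/2}\ll n$, for well-specified, strongly log-concave models satisfying Cramér-type conditions with dimension-free constants. The Kullback–Leibler divergence from the posterior to its moment-matched Gaussian is $O(\sqrt n\,\varepsilon_n^3+n\varepsilon_n^6)$. Estimation of a Gaussian precision operator attains this bound at every polynomial rate down to $n^{-1/6}$. At slower rates its posterior is asymptotically singular to every Gaussian measure. Two further examples show that passing $n^{-1/4}$ requires both a change of center and an unweighted bound on the log-likelihood Hessian.

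## 1. Introduction

Uncertainty quantification in function-space models is often carried out with a Gaussian measure in place of the posterior. In a regular model of fixed dimension, the Bernstein–von Mises (BvM) theorem justifies this. In growing or infinite dimension the posterior must concentrate quickly enough, and one would like to know how quickly.

Alberola Boloix and Casado Telletxea [1], extending Mou et al. [18], phrase the answer in terms of the posterior contraction rate (PCR) $\varepsilon_n=n^{-\alpha}$. Their Theorem 4.1 concerns a Gaussian centered at the maximum a posteriori (MAP) estimator. It states a Kullback–Leibler (KL) error of order $n^{1-4\alpha}$, and so requires $\alpha>1/4$. With $\varepsilon_n^2=d/n$, this is the familiar condition $d^2\ll n$.

Two things could fail at $\alpha=1/4$. The posterior could cease to be Gaussian, or the MAP could cease to be the right center. We show that in regular well-specified models only the second can happen at this point.

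The reason is that the error of the best Gaussian is governed by the squared Frobenius norm of the third derivative of the log-likelihood. A tensor of bounded operator norm can have squared Frobenius norm of order $d^2$. For the expected third derivative of a regular log-likelihood, Bartlett's identity lowers this to $d^{3/2}$.

### 1.1. Contributions and structure of the paper

Section 2 gives the setting, together with an upper and a lower bound on the distance from a strongly log-concave measure to the set of all Gaussians. Section 3 proves that regular posteriors are within KL divergence $O(n^{1/2-3\alpha})$ of a Gaussian when $\alpha\ge1/6$ (Theorem 3.2).

Section 4 shows that this is the limit of what can be done.

- In one fixed infinite-dimensional model for each $\alpha$, no Gaussian has a smaller order of error. For $\alpha<1/6$, the total variation distance to the set of Gaussians tends to one (Theorem 4.1).
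- For Gaussians centered at the MAP, the order $n^{1-4\alpha}$ cannot be improved, even in regular models (Proposition 4.2).
- Under the hypotheses of [1] alone, no choice of Gaussian improves that order (Proposition 4.3).

Proofs are in Appendix A, and auxiliary results in Appendix B. No result of [1] is used in them.

### 1.2. Related work

Gaussian approximation was obtained under conditions of the form $d^3\ll n$, up to logarithms, in [8, 20]. It was extended to $d^2\ll n$, with $d$ possibly an effective dimension, in [11, 14, 16]. Katsevich [13] proves matching lower bounds for the Laplace approximation, whose leading error involves both the Frobenius norm and a partial trace of the third derivative. The analysis of Gaussian variational inference in [15] also requires $d^2\ll n$. The approximations of [12] pass this threshold, but they are non-Gaussian polynomial images of a Gaussian. To our knowledge, Theorem 3.2 is the first general Gaussian approximation in the range $n^{1/2}\lesssim d\ll n^{2/3}$, even in finite dimensions.

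The ratio $d^{3/2}/n$ has two close precedents. Portnoy [19] found it for the likelihood ratio statistic in exponential families. It also governs the transition between $m\times m$ Wishart and Gaussian matrices at $m^3\asymp n$ [6, 10]. Our main example is modeled on that transition and on the cubic trace statistic of [6]. Here the prior is non-conjugate, the parameter is an operator, and the comparison is with all Gaussians. Theorem 3.2 shows that the Wishart exponent is the worst possible among regular models.

Several tools are borrowed. The logarithmic Sobolev route to KL bounds is used in [1, 11, 18]. Cancelling two orders by averaging derivatives is the idea behind [15], and iterating the Poincaré inequality is in the spirit of [7]. The third-moment estimate (6) is of a kind familiar in convex geometry [17]. Extracting cumulants with roots of unity is due to Good [9].

## 2. Background

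### 2.1. Bayesian inference on a Hilbert space

Let $\mathcal H$ be a separable Hilbert space with orthonormal basis $(e_j)$, and let $P_J$ be the projection onto $\mathcal H_J=\operatorname{span}(e_1,\dots,e_J)$. Put $\mu=\mathcal N(0,Q)$, where $Qe_j=q_je_j$, $q_j>0$ and $\sum q_j<\infty$.

The prior is proportional to $e^{-V}d\mu$. We assume that $V:\mathcal H\to(-\infty,\infty]$ is convex and that $\chi=e^{-V/2}$ is bounded and $C^1$, with bounded gradient. The choice $V=0$ is allowed. The value $+\infty$ accommodates models defined only on the open convex set $\Theta=\{V<\infty\}$.

The laws $(\mathbb P_\theta)_{\theta\in\Theta}$ are mutually equivalent, and $X_1,\dots,X_n$ are i.i.d. from $\mathbb P_{\theta^*}$ with $\theta^*\in\Theta$. As in the white noise model, the score need not lie in $\mathcal H$. We therefore take
$$\ell_\theta(x):=\log\frac{d\mathbb P_\theta}{d\mathbb P_{\theta^*}}(x)=\langle S(x),\theta\rangle+R(\theta,x),$$
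where $R(\cdot,x)$ is $C^3$ on $\Theta$ and $S(x)$ is a real sequence. We require $\mathbb E_{\theta^*}\langle S,u\rangle^2\le \mathrm{const}\cdot\|u\|^2$ on $\bigcup_J\mathcal H_J$, so that the pairing is defined as an $L^2$ limit.

Write $\bar S$, $R_n$ and $F_n$ for the sample averages of $S$, $R$ and $\ell_\theta$, and put $F(\theta)=\mathbb E_{\theta^*}\ell_\theta$. The posterior is
$$d\Pi\propto e^{nF_n-V}d\mu.$$

### 2.2. Distance to the Gaussian family

Let $h^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. Recall that $h^2\le D_{KL}$ and $h^2\le2\,\mathrm{TV}$. We write $\gamma_\nu$ for the Gaussian with the mean and covariance of $\nu$.

For a $k$-linear form $T$ and a positive operator $C$, let $\|T\|_C$ be the Frobenius norm of $T[C^{1/2}\cdot,\dots,C^{1/2}\cdot]$. This norm is increasing in $C$. Summing first over one index in an eigenbasis of $C$ gives
$$\|T\|_C^2\le\|T\|_{\rm op}^2\,\|C\|_{\rm op}(\operatorname{tr}C)^{k-1}.\tag{1}$$

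The next two results are set in $\mathbb R^d$, with constants that do not depend on $d$.

**Proposition 2.1.** *Let $d\nu\propto e^{-U-V}d\theta$, where $U\in C^2(\Theta)$, $\nabla^2U\succeq C^{-1}$, and $\nabla^2U$ grows at most linearly. Then*
$$D_{KL}(\nu\|\gamma_\nu)\le\mathbb E_\nu\|\nabla^2U-\mathbb E_\nu\nabla^2U\|_C^2+\|C\|_{\rm op}\,\mathbb E_\nu\|\nabla V\|^2.$$

**Proposition 2.2.** *For each $\kappa\ge1$ there are $c_0,c_1,c_2>0$ with the following property. Let $d\nu\propto e^{-U}d\theta$, with $U\in C^3$ and $\kappa^{-1}C^{-1}\preceq\nabla^2U\preceq\kappa C^{-1}$. Suppose that a symmetric trilinear form $T$ with $\tau=\|T\|_C>0$ satisfies*
$$\mathbb E_\nu\|\nabla^3U-T\|_C^2\le c_0\tau^2.$$
*Then every Gaussian measure $\gamma$, possibly degenerate, satisfies*
$$h^2(\nu,\gamma)\ge c_1\min(1,\tau^2),\qquad \mathrm{TV}(\nu,\gamma)\ge1-c_2\tau^{-2/9}.$$

## 3. Gaussian approximation in regular models

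### 3.1. Regularity and consistency assumptions

Below, $u,v,w$ range over unit vectors in $\bigcup_J\mathcal H_J$.

**(R.1)** *(Differentiation under the integral).* The function $F$ is $C^3$ on $\Theta$. Both $F(\theta)=\mathbb E_{\theta^*}\ell_\theta$ and $\mathbb E_{\theta^*}e^{\ell_\theta}=1$ may be differentiated three times under the expectation, in directions $u,v,w$.

**(R.2)** *(Moments).* There is $A$ such that, for all $\theta\in\Theta$ and $\theta'\in\{\theta,\theta^*\}$,
$$\mathbb E_\theta|\nabla\ell_\theta[u]|^3\le A,\qquad \mathbb E_{\theta'}\|\nabla^2\ell_\theta\|_{\rm op}^2\le A^2,\qquad \mathbb E_{\theta'}\big(\nabla^3\ell_\theta[u,v,w]\big)^2\le A^2.$$

**(R.3)** *(Curvature and empirical Hessian).* There are $\lambda,\sigma>0$ such that, with probability at least $1-\delta$, for all $\theta\in\Theta$,
$$-\nabla^2F_n(\theta)\succeq\lambda I,\qquad\|\nabla^2F_n(\theta)-\nabla^2F(\theta)\|_{\rm op}\le\frac{\sigma}{\sqrt n}(1+\|\theta-\theta^*\|).$$

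**(E)** *(Posterior contraction).* For some $\varepsilon_n\le1$, with probability at least $1-\delta$,
$$\mathbb E_\Pi\|\theta-\theta^*\|^2\le\varepsilon_n^2,\qquad\mathbb E_\Pi\|\nabla V\|^2\le\sigma^2.$$

We call a model *regular* if it satisfies (R.1)–(R.3). As in [1], no fourth derivative is involved. The fluctuation bound in (R.3) has the form of condition (BvM.2) of [1], but without the weight $Q^{1/2}$ used there. These assumptions are not implied by those of [1], and Proposition 4.3 shows that the difference matters. They also exclude models such as the multinomial, where $A$ grows with the dimension.

### 3.2. Gaussian approximation

The gain comes from the following estimate.

**Lemma 3.1.** *Assume (R.1) and (R.2). For $\theta\in\Theta$ and a positive operator $C$ on $\mathcal H_J$, the restriction of $\nabla^3F(\theta)$ to $\mathcal H_J$ satisfies*
$$\|\nabla^3F(\theta)\|_C^2\le c_A\Big[(\operatorname{tr}C^2)^{3/2}+\|C\|_{\rm op}^2\operatorname{tr}C+\|C\|_{\rm op}(\operatorname{tr}C)^2\|\theta-\theta^*\|^2\Big].$$

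**Theorem 3.2 (Finite-sample Gaussian approximation).** *Assume (R.1)–(R.3), (E) and $n\|Q\|_{\rm op}\ge1$. With probability at least $1-2\delta$,*
$$D_{KL}(\Pi\|\gamma_\Pi)\le c\big(\sqrt n\,\varepsilon_n^3+n\varepsilon_n^6\big),$$
*where $c$ depends only on $A,\lambda,\sigma$.*

The second term is the square of the first, so the bound vanishes when $\varepsilon_n=o(n^{-1/6})$. In that range it is smaller than $n\varepsilon_n^4$ by the factor $\sqrt n\,\varepsilon_n$. In finite dimensions the method gives explicit constants and also covers fixed-design regression.

**Proposition 3.3.** *Let $\mathcal H=\mathbb R^d$ and $-\nabla^2F_n\succeq\lambda I$ on $\Theta$. Suppose that one of the following holds for all unit vectors $u$:*

1. *The model is a natural exponential family with $\mathbb E_\theta|\nabla\ell_\theta[u]|^3\le A$ on $\Theta$.*
2. *$nF_n(\theta)=\sum_i\phi_i(\langle x_i,\theta\rangle)$, with $\phi_i\in C^3$, $|\phi_i'''|\le1$ and $n^{-1}\sum_i|\langle x_i,u\rangle|^3\le A$.*

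*Then*
$$D_{KL}(\Pi\|\gamma_\Pi)\le\frac{A^2d^{3/2}}{\lambda^3n}+\frac{\mathbb E_\Pi\|\nabla V\|^2}{\lambda n}.$$
*If $V=0$, the same bound holds for $\min_\gamma D_{KL}(\gamma\|\Pi)$, the error of Gaussian variational inference.*

## 4. Examples: lower bounds

Fix $\alpha\in(0,1/2)$, and put $\beta=1/(1-2\alpha)$ and $\theta^*=0$. A bound holds *with high probability* if, for each $\delta$, it holds with probability at least $1-\delta$ for all large $n$. Its constants may depend on $\alpha$ and $\delta$.

In the first two examples, neither the model nor the prior depends on $n$. The prior is confined to the ball of radius $2\rho$ by
$$\chi(\theta)=\big(1-(\|\theta\|/\rho-1)_+^2\big)_+^2,\tag{2}$$
where $\rho$ is a small absolute constant.

### 4.1. Estimating a precision operator

Let $\mathcal H$ be the space of symmetric Hilbert–Schmidt matrices indexed by $\mathbb N$, with $\langle u,v\rangle=\operatorname{tr}(uv)$. In terms of matrix units, it has the orthonormal basis $e_{ii}=E_{ii}$ and $e_{ij}=(E_{ij}+E_{ji})/\sqrt2$ for $i<j$. Set
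$$Qe_{ij}=j^{-2\beta}e_{ij}\qquad(i\le j).$$

Let $\mathbb P_\theta$ be the centered Gaussian law on $\mathbb R^{\mathbb N}$ with covariance $(I+\theta)^{-1}$. The cutoff (2) keeps $I+\theta$ positive, and the laws are equivalent by the Feldman–Hájek theorem.

**Theorem 4.1 (Sharpness of the rate and the threshold).** *This model is regular and satisfies (E) with $\varepsilon_n\asymp n^{-\alpha}$. With high probability,*
$$\inf_{\gamma\ \mathrm{Gaussian}}h^2(\Pi,\gamma)\ge c\min\big(1,n^{1/2-3\alpha}\big).$$
*Hence $D_{KL}(\Pi\|\gamma_\Pi)$ has exact order $n^{1/2-3\alpha}$ for $\alpha\ge1/6$. For $\alpha<1/6$,*
$$\inf_{\gamma\ \mathrm{Gaussian}}\mathrm{TV}(\Pi,\gamma)\longrightarrow1\quad\text{in probability}.$$

The infima allow the mean and covariance to depend on the data in any way.

### 4.2. Gaussians centered at the MAP

Let $\mathcal H=\ell^2$ and $q_j=j^{-\beta}$, and write $\theta=(\theta_1,\theta')$. An observation is a pair $(B,Y)$. Here $B$ is Bernoulli with log-odds $\sqrt2\,\theta_1+\|\theta'\|^2/2$, and $Y=B(\theta'+\xi)$ for an independent Gaussian white noise $\xi$.

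**Proposition 4.2.** *This model is regular and satisfies (E) with $\varepsilon_n\asymp n^{-\alpha}$. With high probability, every probability measure $\gamma$ symmetric about the MAP satisfies*
$$h^2(\Pi,\gamma)\ge c\min(1,n^{1-4\alpha}),\qquad\mathrm{TV}(\Pi,\gamma)\ge\tfrac12-c^{-1}n^{4\alpha-1}.$$

For $1/6<\alpha\le1/4$, this posterior is therefore asymptotically Gaussian, while its Laplace approximation fails with every choice of covariance.

### 4.3. The weighted assumptions do not suffice

**Proposition 4.3.** *There are well-specified nonlinear Gaussian regression models on $\mathbb R^d$, with $d=\lceil n^{1-2\alpha}\rceil$, $Q=I/d$, $V=0$ and Fisher information $I$ at $\theta^*$, for which the following hold with high probability.*

1. *Conditions (B), (BvM.1), (BvM.2), (E.1), (E.2) and (F-H.1) of [1] hold, with constants independent of $n$.*
2. *Every Gaussian $\gamma$ has $h^2(\Pi,\gamma)\ge c\min(1,n^{1-4\alpha})$.*

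*If $\alpha<1/4$, then $\inf_\gamma\mathrm{TV}(\Pi,\gamma)\to1$ in probability.*

## 5. Conclusions and future work

The condition $\alpha>1/4$ in [1] cannot be relaxed for Gaussians centered at the MAP, nor for any Gaussian under the weighted hypotheses used there. For regular models and the moment-matched Gaussian it can be relaxed to $\alpha>1/6$, and no further. Our upper bound needs concavity and an information operator bounded below. The corresponding threshold for ill-posed or non-concave models remains open.

## References

1. E. Alberola Boloix and I. Casado Telletxea. SPDE methods for nonparametric Bayesian posterior contraction and Laplace approximation. arXiv preprint, March 2026.
2. D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
3. M. S. Bartlett. Approximate confidence intervals. *Biometrika* 40, 1953.
4. V. I. Bogachev. *Gaussian Measures*. AMS, 1998.
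5. H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
6. S. Bubeck, J. Ding, R. Eldan and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49, 2016.
7. S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 2009.
8. S. Ghosal. Asymptotic normality of posterior distributions for exponential families when the number of parameters tends to infinity. *J. Multivariate Anal.* 74, 2000.
9. I. J. Good. A new formula for cumulants. *Math. Proc. Cambridge Philos. Soc.* 78, 1975.
10. T. Jiang and D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.* 28, 2015.
11. M. Kasprzak, R. Giordano and T. Broderick. How good is your Laplace approximation of the Bayesian posterior? *J. Mach. Learn. Res.* 26, 2025.
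12. Alexander Katsevich and Anya Katsevich. High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.
13. Anya Katsevich. The Laplace approximation accuracy in high dimensions: a refined analysis and new skew adjustment. arXiv:2306.07262.
14. Anya Katsevich. Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. *Inf. Inference*, 2025.
15. Anya Katsevich and P. Rigollet. On the approximation accuracy of Gaussian variational inference. *Ann. Statist.* 52, 2024.
16. Anya Katsevich and V. Spokoiny. A unified theory of the high-dimensional Laplace approximation with application to Bayesian inverse problems. arXiv:2509.07952.
17. Y. T. Lee and S. Vempala. Eldan's stochastic localization and the KLS conjecture: isoperimetry, concentration and mixing. *Ann. of Math.* 199, 2024.
18. W. Mou, N. Ho, M. Wainwright, P. Bartlett and M. Jordan. A diffusion process perspective on posterior contraction rates for parameters. *SIAM J. Math. Data Sci.* 6, 2024.
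19. S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16, 1988.
20. V. Spokoiny. Dimension free nonasymptotic bounds on the accuracy of high-dimensional Laplace approximation. *SIAM/ASA J. Uncertain. Quantif.* 11, 2023.

## Appendix A. Proofs

We use two classical inequalities [2, 5]. Suppose $d\nu\propto e^{-W}d\theta$ on $\mathbb R^d$, where $W-\frac12\langle\theta,C^{-1}\theta\rangle$ is convex and may take the value $+\infty$. The Poincaré inequality, applied entrywise to a tensor-valued $C^1$ function $f$, reads
$$\mathbb E_\nu\|f-\mathbb E_\nu f\|_C^2\le\mathbb E_\nu\|\nabla f\|_C^2.\tag{3}$$
The logarithmic Sobolev inequality, for $\sqrt{d\nu'/d\nu}$ locally Lipschitz, reads
$$D_{KL}(\nu'\|\nu)\le\tfrac12\,\mathbb E_{\nu'}\|\nabla\log(d\nu'/d\nu)\|_C^2.\tag{4}$$
For arbitrary probability measures, Cauchy–Schwarz gives
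$$|\mathbb E_\nu f-\mathbb E_{\nu'}f|\le h(\nu,\nu')\,(2\mathbb E_\nu f^2+2\mathbb E_{\nu'}f^2)^{1/2}.\tag{5}$$

### Proof of Proposition 2.1

Let $K=\mathbb E_\nu\nabla^2U\succeq C^{-1}$. Choose $a$ so that $g=\nabla U-K(\theta-a)$ has mean zero under $\nu$, and let $\gamma=\mathcal N(a,K^{-1})$.

The function $\sqrt{d\nu/d\gamma}$ is locally Lipschitz on $\mathbb R^d$. Indeed, $\chi$ is Lipschitz and vanishes off $\Theta$, while $\nabla U$ is bounded on bounded subsets of $\Theta$. By (4) for $\gamma$,
$$D_{KL}(\nu\|\gamma)\le\tfrac12\mathbb E_\nu\|g+\nabla V\|_C^2\le\mathbb E_\nu\|g\|_C^2+\|C\|_{\rm op}\mathbb E_\nu\|\nabla V\|^2.$$
By (3) for $\nu$, we have $\mathbb E_\nu\|g\|_C^2\le\mathbb E_\nu\|\nabla^2U-K\|_C^2$. Finally, $\gamma_\nu$ minimizes $D_{KL}(\nu\|\cdot)$ among Gaussians. ∎

### Proof of Proposition 2.2

Implicit constants depend only on $\kappa$. Pass to the coordinates $y=K^{1/2}(\theta-\mathbb E\theta)$, where $K=\mathbb E\nabla^2U$. In these coordinates
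$$\mathbb Ey=0,\qquad\mathbb E\nabla^2U=I,\qquad\kappa^{-2}I\preceq\nabla^2U\preceq\kappa^2I.$$
Since $\kappa^{-1}C\preceq K^{-1}\preceq\kappa C$, we also have $\|T\|_F\asymp\tau$ and $\mathbb E\|\nabla^3U-T\|_F^2\lesssim c_0\tau^2$.

Integration by parts gives $\mathbb E\nabla U=0$ and $\mathbb E[y\otimes\nabla U]=\mathbb E[\nabla U\otimes\nabla U]=I$. Hence $\operatorname{Cov}(y)-I=\operatorname{Cov}(y-\nabla U)\succeq0$.

*Step 1: quadratic forms fluctuate.* For a nonzero symmetric matrix $M$, put $f=\langle y,My\rangle$ and $D=\langle\nabla U,My\rangle-\operatorname{tr}M$. Integration by parts gives $\mathbb E[\phi D]=\mathbb E\langle\nabla\phi,My\rangle$ for $\phi=1$, $f$ and $D$. Thus $\mathbb ED=0$, $\mathbb E[fD]=2\mathbb E\|My\|^2$, and
$$\mathbb ED^2=\mathbb E\langle My,\nabla^2U\,My\rangle+\|M\|_F^2\le(\kappa^2+1)\,\mathbb E\|My\|^2.$$
Here we used $\mathbb E\|My\|^2\ge\|M\|_F^2$. By Cauchy–Schwarz, $\operatorname{Var}f\ge4\|M\|_F^2/(\kappa^2+1)$.

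Let $p=T[y,y,\cdot]-\mathbb ET[y,y,\cdot]$. Summing the last inequality over the slices of $T$ gives $\mathbb E\|p\|^2\gtrsim\tau^2$.

*Step 2: the third moment.* Put $r=\nabla U-y-p/2$. Then $\mathbb Er=0$, $\mathbb E\nabla r=0$ and $\nabla^2r=\nabla^3U-T$. Two applications of (3) give $\mathbb E\|r\|^2\lesssim c_0\tau^2$. Fix $c_0$ so small that $\mathbb E\|r\|^2\le\mathbb E\|p\|^2/16$.

Since $\operatorname{div}p$ is linear in $y$, we have $\mathbb E\langle\nabla U,p\rangle=\mathbb E\operatorname{div}p=0$. Therefore
$$-\mathbb ET[y,y,y]=-\mathbb E\langle y,p\rangle=\tfrac12\mathbb E\|p\|^2+\mathbb E\langle r,p\rangle\ge\tfrac14\mathbb E\|p\|^2\gtrsim\tau^2.$$

*Step 3: one test for all Gaussians.* Let $\omega=e^{2\pi i/3}$, and extend $T$ complex-trilinearly. For three independent draws, define
$$Z=y_1+\omega y_2+\omega^2y_3,\qquad W=-T[Z,Z,Z].$$
Since $1+\omega+\omega^2=1+\omega^2+\omega^4=0$, we have $\mathbb EZ=0$ and $\mathbb E[Z\otimes Z]=0$ for any common law with finite second moments.

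Under $\gamma^{\otimes3}$, the vector $Z$ is therefore a circularly symmetric complex Gaussian. So the law of $W$ is rotation invariant, whatever the mean and covariance of $\gamma$.

Under $\nu^{\otimes3}$, the mixed terms in $W$ have mean zero, so
$$b:=\mathbb EW=-3\,\mathbb ET[y,y,y]\gtrsim\tau^2.$$
The first and second derivatives of $W$ are multiples of $T[Z,Z,\cdot]$ and $T[Z,\cdot,\cdot]$, which have mean zero. Its third derivatives are bounded multiples of $T$. Three applications of (3) give $v:=\mathbb E|W-b|^2\lesssim\tau^2$. Thus $v/b^2\lesssim\tau^{-2}$.

Apply Lemma B.1 to $\operatorname{Re}W$ and use $h^2(\nu^{\otimes3},\gamma^{\otimes3})\le3h^2(\nu,\gamma)$. This proves the Hellinger bound.

For $\eta\le1/2$, the event $\{|W-b|\le\eta b\}$ has $\nu^{\otimes3}$-probability at least $1-v/(\eta b)^2$. It confines $W$ to a sector of half-angle $\arcsin\eta$ with the origin removed, so its $\gamma^{\otimes3}$-probability is at most $\eta$. Both product measures dominate $(\nu\wedge\gamma)^{\otimes3}$. Hence
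$$(1-\mathrm{TV}(\nu,\gamma))^3\le\frac{v}{\eta^2b^2}+\eta.$$
Take $\eta=\tau^{-2/3}$ if this is at most $1/2$. Otherwise the claim is trivial for $c_2\ge2$. ∎

### Proof of Lemma 3.1

Implicit constants depend only on $A$. Restrict all derivatives to $\mathcal H_J$, and use an eigenbasis of $C$ with eigenvalues $c_j$. Put $s=\nabla\ell_\theta$ and $M=\nabla^2\ell_\theta$. By (R.1), Bartlett's identity [3] holds:
$$-\mathbb E_\theta\,\partial_{ijk}\ell_\theta=\mathbb E_\theta[s_is_js_k]+\mathbb E_\theta[M_{ij}s_k+M_{ik}s_j+M_{jk}s_i].$$

For the first term, let $s'$ be an independent copy of $s$. Condition on $s'$, and then apply Minkowski's inequality in $L^{3/2}$ to $\sum_jc_j^2s_j'^2$. This gives
$$\|\mathbb E_\theta s^{\otimes3}\|_C^2=\mathbb E\langle s,Cs'\rangle^3\le\mathbb E|\langle s,Cs'\rangle|^3\le A\,\mathbb E\|Cs'\|^3\le A^2(\operatorname{tr}C^2)^{3/2}.\tag{6}$$

For the other terms, the bound $\mathbb E_\theta\langle s,u\rangle^2\le A^{2/3}\|u\|^2$ implies by duality that
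$$\sum_k(\mathbb E_\theta[fs_k])^2\le A^{2/3}\,\mathbb E_\theta f^2$$
for every scalar $f$. Taking $f=M_{ij}$ and using (1) and (R.2), we get
$$\|\mathbb E_\theta[M\otimes s]\|_C^2\lesssim\|C\|_{\rm op}\,\mathbb E_\theta\|M\|_C^2\lesssim\|C\|_{\rm op}^2\operatorname{tr}C.$$

It remains to replace $\mathbb E_\theta$ by $\mathbb E_{\theta^*}$. The function $F$ attains its maximum $0$ at $\theta^*$, and $\|\nabla^2F\|_{\rm op}\le A$. Therefore
$$h^2(\mathbb P_{\theta^*},\mathbb P_\theta)\le D_{KL}(\mathbb P_{\theta^*}\|\mathbb P_\theta)=-F(\theta)\le\tfrac A2\|\theta-\theta^*\|^2.$$
Applying (5) to $\nabla^3\ell_\theta[u,v,w]$ gives
$$\|\nabla^3F(\theta)-\mathbb E_\theta\nabla^3\ell_\theta\|_{\rm op}\lesssim\|\theta-\theta^*\|.$$
By (1), this difference contributes the last term of the lemma. ∎

### Proof of Theorem 3.2

Work on the events in (R.3) and (E). Let $d\nu_J\propto e^{-U-V}d\theta$ on $\mathcal H_J$, where $U=\frac12\langle\theta,Q^{-1}\theta\rangle-nF_n$. Expectations below are under $\nu_J$. By Lemma B.2, for large $J$,
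$$\mathbb E\|\theta-\theta^*\|^2\le2\varepsilon_n^2,\qquad\mathbb E\|\nabla V\|^2\le2\sigma^2.$$
Put $C=(Q^{-1}+n\lambda I)^{-1}$ on $\mathcal H_J$, with eigenvalues $c_j$, and let $t=\operatorname{tr}C$. Then $\nabla^2U\succeq C^{-1}$ and $\|C\|_{\rm op}\le1/(n\lambda)$.

We first show that, for large $J$,
$$n^{-1}\lesssim t\lesssim\varepsilon_n^2.\tag{7}$$
The left inequality follows from $n\|Q\|_{\rm op}\ge1$. For the right one, (3) and (R.3) give
$$\operatorname{Var}(\partial_jU)\le2c_jq_j^{-2}+2n^2\|C\|_{\rm op}\,\mathbb E\|\nabla^2F_n\|_{\rm op}^2\lesssim q_j^{-1}+n.$$
The density of $\nu_J$ vanishes on the boundary of $\Theta$, so integration by parts gives $\operatorname{Cov}(\theta_j,\partial_jU+\partial_jV)=1$. By Cauchy–Schwarz, $\operatorname{Var}\theta_j\gtrsim c_j$. Summing over $j$ proves (7).

Next write $\nabla^2F_n=\nabla^2F+(\nabla^2F_n-\nabla^2F)$. Apply (3) and Lemma 3.1 to the first part, and (1) and (R.3) to the second:
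$$\begin{aligned}
\mathbb E\|\nabla^2U-\mathbb E\nabla^2U\|_C^2&\le2n^2\,\mathbb E\|\nabla^3F\|_C^2+2n^2\,\mathbb E\|\nabla^2F_n-\nabla^2F\|_C^2\\
&\lesssim\sqrt n\,t^{3/2}+t+nt^2\varepsilon_n^2.
\end{aligned}$$
By (7), both $t$ and $1/n$ are $O(\sqrt n\,t^{3/2})$. Proposition 2.1 now yields
$$D_{KL}(\nu_J\|\gamma_{\nu_J})\lesssim\sqrt n\,\varepsilon_n^3+n\varepsilon_n^6.$$
Let $J\to\infty$ and use Lemma B.2. ∎

### Proof of Proposition 3.3

Take $U$ as above and $C=I/(n\lambda)$. In the first case $\nabla^3F_n=-\mathbb E_\theta s^{\otimes3}$. In the second, $\nabla^3F_n=n^{-1}\sum_i\phi_i'''x_i^{\otimes3}$. The bound (6) is unaffected by scalar weights of modulus at most one, so in both cases
$$\|\nabla^3U\|_C^2\le n^2A^2(\operatorname{tr}C^2)^{3/2}=\frac{A^2d^{3/2}}{\lambda^3n}.$$
Proposition 2.1 and (3) give the first claim.

Now let $V=0$. The variational minimizer $\gamma=\mathcal N(a,\Sigma)$ satisfies the first-order conditions $\mathbb E_\gamma\nabla U=0$ and $\mathbb E_\gamma\nabla^2U=\Sigma^{-1}$. Thus $\Sigma\preceq C$, and both $g=\nabla\log(d\gamma/d\Pi)$ and $\nabla g$ have mean zero under $\gamma$. Inequality (4) for $\Pi$, followed by (3) twice for $\gamma$, gives $D_{KL}(\gamma\|\Pi)\le\frac12\mathbb E_\gamma\|\nabla^3U\|_C^2$. ∎

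### Proof of Theorem 4.1

The density formula for equivalent Gaussian measures [4, §6.4] gives $\ell_\theta=\langle S,\theta\rangle-\Psi(\theta)$, where
$$S(x)=\tfrac12(I-xx^{\top}),\qquad\Psi(\theta)=\tfrac12\operatorname{tr}\big(\theta-\log(I+\theta)\big).$$
The power series of $\Psi$ converges on the unit ball of $\mathcal H$. With $G=(I+\theta)^{-1}$,
$$\nabla^2\Psi(\theta)[u,v]=\tfrac12\operatorname{tr}(GuGv),\qquad\nabla^3\Psi(\theta)[u,v,w]=-\operatorname{tr}(GuGvGw).$$
The $k$th largest eigenvalue of $Q$ has order $k^{-\beta}$. Lemma B.3 therefore applies and gives regularity and (E). We use its notation, and put $m=n^{1/(2\beta)}=n^{1/2-\alpha}$ and $T_0=\nabla^3\Psi(0)$.

For $i<j<k\le m$, we have $\operatorname{tr}(e_{ij}e_{jk}e_{ik})=2^{-3/2}$. The three corresponding eigenvalues of $C$ are at least $1/(2n)$. Hence
$$\|T_0\|_C^2\gtrsim m^3/n^3.\tag{8}$$

To control the variation of $\nabla^3\Psi$, index the basis of $\mathcal H$ by a single letter $a$. The matrix $\sum_ac_ae_a^2$ is diagonal, with entries at most $\sum_j(j^{2\beta}+n)^{-1}\lesssim m/n$. For operators $B_1,B_2,B_3$ of norm at most one, the form $\operatorname{tr}(B_1uB_2vB_3w)$ thus has squared $C$-norm at most
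$$\|C\|_{\rm op}\sum_{a,b}c_ac_b\|e_aB_2e_b\|_{HS}^2\le\|C\|_{\rm op}\Big\|\sum_ac_ae_a^2\Big\|_{\rm op}\operatorname{tr}C\lesssim\frac{m^3}{n^3}.\tag{9}$$

On $\{\|\theta\|\le\rho\}$ we have $\|G-I\|_{\rm op}\lesssim\|\theta\|$. There we replace the three factors $G$ by $I$ one at a time and apply (9). Elsewhere we use (1). The result is
$$\|\nabla^3\tilde\Psi(\theta)-T_0\|_C^2\lesssim\|\theta\|^2\,\frac{m^3}{n^3}+\mathbf 1\{\|\theta\|>\rho\}.\tag{10}$$

Let $\tilde\nu_J$ be the finite-dimensional approximation of $\tilde\Pi$ from Lemma B.2. Its potential is
$$U=\tfrac12\langle\theta,Q^{-1}\theta\rangle-n\langle\bar S,\theta\rangle+n\tilde\Psi,$$
which satisfies $\frac14C^{-1}\preceq\nabla^2U\preceq C^{-1}$. Let $T$ be the restriction of $nT_0$ to $\mathcal H_J$. For large $J$, (8) and (9) give
$$\tau^2\asymp m^3/n=n^{1/2-3\alpha}.$$
By (10) and Lemmas B.2 and B.3, with high probability and for large $J$,
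$$\mathbb E_{\tilde\nu_J}\|\nabla^3U-T\|_C^2\lesssim n^{-2\alpha}\tau^2+n^2e^{-cn}=o(\tau^2).$$

Proposition 2.2 therefore applies with $\kappa=4$. Marginals of Gaussians are Gaussian, and marginalization decreases $h$ and $\mathrm{TV}$. So its bounds hold for $\tilde\Pi_J$ against every Gaussian on $\mathcal H$. They pass to $\tilde\Pi$ as $J\to\infty$, and then to $\Pi$ with an exponentially small error. The matching upper bound is Theorem 3.2. ∎

### Proof of Proposition 4.2

Direct computation gives $\ell_\theta=\langle S,\theta\rangle-\Psi(\theta)$, with
$$S=\big(\sqrt2(B-\tfrac12),\,Y\big),\qquad\Psi(\theta)=\log\Big(\tfrac12e^{-\theta_1/\sqrt2}+\tfrac12e^{\theta_1/\sqrt2+\|\theta'\|^2/2}\Big).$$
Here $\nabla^2\Psi(0)=I/2$ and $\nabla^3\Psi(0)[e_1,z,z]=2^{-3/2}\|z'\|^2$, where $z=(z_1,z')$. Lemma B.3 gives regularity and (E), and we use its notation.

Let $\hat\theta$ minimize the strongly convex functional $\frac12\|Q^{-1/2}\theta\|^2-n\langle\bar S,\theta\rangle+n\tilde\Psi(\theta)$ over $Q^{1/2}\mathcal H$. Comparison with $\theta=0$ gives
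$$\tfrac18\|C^{-1/2}\hat\theta\|^2\le n\|\bar S\|_C\,\|C^{-1/2}\hat\theta\|.$$
Hence $\|\hat\theta\|\lesssim\sqrt{d/n}$. Since $V\ge0$ vanishes near the origin, $\hat\theta$ is also the MAP of $\Pi$.

The function $\phi(\theta)=\theta_1/q_1-n\bar S_1+n\,\partial_1\tilde\Psi(\theta)$ vanishes at $\hat\theta$. It has mean zero under $\tilde\Pi$, by integration by parts in $\theta_1$. Put $z=\theta-\hat\theta$ and $f=\langle\nabla\phi(\hat\theta),z\rangle$. Taylor's formula gives
$$0=\mathbb E_{\tilde\Pi}f+2^{-5/2}n\,\mathbb E_{\tilde\Pi}\|z'\|^2+O\big(n\,\mathbb E_{\tilde\Pi}[(\|\hat\theta\|+\|z\|)\|z\|^2]\big).$$

By Lemma B.3, $\mathbb E_{\tilde\Pi}\|z'\|^2\ge\operatorname{tr}C-1/n\gtrsim d/n$, and the remainder is $O(d\sqrt{d/n})=o(d)$. So $|\mathbb E_{\tilde\Pi}f|\gtrsim d$. On the other hand,
$$\operatorname{Var}_{\tilde\Pi}f\le4\|C\|_{\rm op}\|\nabla\phi(\hat\theta)\|^2\lesssim n.$$
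The law of $f$ under $\gamma$ is symmetric about zero, and $d^2/n=n^{1-4\alpha}$. Lemma B.1 gives both claims for $\tilde\Pi$, and hence for $\Pi$. ∎

### Proof of Proposition 4.3

Choose a symmetric trilinear form $T_0$ on $\mathbb R^d$ with $\|T_0\|_{\rm op}\le1$ and $\|T_0\|_F\asymp d$. A rescaled, symmetrized standard Gaussian tensor will do: before rescaling, its Frobenius norm has order $d^{3/2}$, and a union bound over a net shows that its operator norm is $O(\sqrt d)$.

Let $\zeta$ be smooth, equal to $1$ on $[0,4]$ and to $0$ on $[9,\infty)$. Define
$$G(\theta)=\theta+\zeta(\|\theta\|^2/\rho^2)\,T_0[\theta,\theta,\cdot],\qquad X_i\sim\mathcal N(G(\theta),I).$$
Then $F=-\|G\|^2/2$ and $F_n=F+\langle\bar X,G\rangle$. With high probability, $\|\bar X\|\lesssim\sqrt{d/n}$.

We have $\nabla G=I+O(\rho)$. Moreover $\nabla^2G$ is bounded uniformly in $\rho$ and vanishes for $\|\theta\|\ge3\rho$. Hence $-\nabla^2F_n=I+O(\rho+\|\bar X\|)$ on all of $\mathbb R^d$. Fix $\rho$ so small that this lies between $I/2$ and $2I$ for large $n$. The conditions of [1] follow:

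- (B) holds because $F_n$ is concave and $Q$ is scalar.
- (BvM.1) holds because $\nabla^3F$ is bounded.
- (BvM.2) holds because $\|Q^{1/2}(\nabla^2F_n-\nabla^2F)\|_{\rm op}\lesssim\|\bar X\|/\sqrt d\lesssim n^{-1/2}$.
- (E.1) and (E.2) hold because strong concavity gives $\|\hat\theta\|\le2\|\bar X\|$ and $\mathbb E_\Pi\|\theta-\hat\theta\|^2\le2d/n$.
- (F-H.1) is automatic in finite dimensions.

Finally, $-\nabla^3F(0)=6T_0$, and $\nabla^4F$ and $\nabla^3G$ are bounded. By (1),
$$\|\nabla^3F_n(\theta)+6T_0\|_F\lesssim d\,(\|\theta\|+\|\bar X\|),$$
which is $o(d)$ in $L^2(\Pi)$. Proposition 2.2 applies with $C=I/n$, $\kappa=3$, $T=6nT_0$ and $\tau^2\asymp d^2/n$. ∎

## Appendix B. Technical results

**Lemma B.1.** *Suppose a real function $f$ has mean $b\ne0$ and variance at most $v$ under $\nu$, and a law symmetric about $0$ under $\gamma$. Then*
$$h^2(\nu,\gamma)\ge\frac{b^2}{4(b^2+v)},\qquad\mathrm{TV}(\nu,\gamma)\ge\frac12-\frac v{b^2}.$$

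*Proof.* Let $L^\pm$ be the laws of $\pm f$ under $\nu$. Both are within Hellinger distance $h(\nu,\gamma)$ of the law of $f$ under $\gamma$. By (5),
$$2|b|\le2\,h(L^+,L^-)\sqrt{b^2+v}\le4\,h(\nu,\gamma)\sqrt{b^2+v}.$$
For the second claim, the event $\{bf\le0\}$ has $\gamma$-probability at least $1/2$ and $\nu$-probability at most $v/b^2$. ∎

**Lemma B.2 (Finite-dimensional approximation).** *Suppose $R_n$ is concave and $\sum_jq_j\bar S_j^2<\infty$; the latter holds almost surely. On $\mathcal H_J$, let*
$$d\nu_J\propto e^{nF_n-V-\langle\theta,Q^{-1}\theta\rangle/2}\,d\theta.$$
*There are measures $\Pi_J$, each the product of $\nu_J$ and a Gaussian on $\mathcal H_J^\perp$, such that*
$$\int(1+\|\theta\|^2)\,d|\Pi_J-\Pi|\to0.$$
*The $\nu_J$-expectations of $\|\theta-\theta^*\|^2$ and $\|\nabla V\|^2$ converge to their $\Pi$-expectations, and*
$$D_{KL}(\Pi\|\gamma_\Pi)\le\liminf_JD_{KL}(\nu_J\|\gamma_{\nu_J}).$$

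*Proof.* By the Cameron–Martin formula, $d\Pi\propto w\,d\mu_n$, where $\mu_n=\mathcal N(nQ\bar S,Q)$ and $w=\chi^2e^{nR_n}$. Define $d\Pi_J\propto w(P_J\theta)\,d\mu_n$. This has the stated product form.

Concavity bounds $R_n$ above by a continuous affine function. Both $\chi$ and $\nabla\chi$ vanish off $\Theta$. Hence $w$ and $\|\nabla V\|^2w=4\|\nabla\chi\|^2e^{nR_n}$, extended by zero, are continuous on $\mathcal H$ and bounded by $ce^{c\|\theta\|}$. Dominated convergence gives the stated limits.

In particular, the means converge and the covariances converge in trace norm, so $\gamma_{\Pi_J}\to\gamma_\Pi$ weakly. Also $D_{KL}(\Pi_J\|\gamma_{\Pi_J})=D_{KL}(\nu_J\|\gamma_{\nu_J})$. Joint weak lower semicontinuity of $D_{KL}$ gives the last claim. ∎

**Lemma B.3 (Exponential families).** *Let $\theta^*=0$ and $\ell_\theta=\langle S,\theta\rangle-\Psi(\theta)$ for $\|\theta\|<1/2$. Suppose $\Psi$ is $C^4$ with bounded derivatives there, and*
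$$\Psi(0)=0,\qquad\nabla\Psi(0)=0,\qquad\nabla^2\Psi(0)=I/2.$$
*Let $q_j\asymp j^{-\beta}$, and take the prior given by (2) with $\rho$ small. Put $d=n^{1-2\alpha}$ and $C=(Q^{-1}+nI)^{-1}$.*

*Then $\operatorname{tr}C\asymp d/n$, and the model is regular and satisfies (E) with $\varepsilon_n\asymp n^{-\alpha}$. Moreover, $\Psi|_\Theta$ extends to a function $\tilde\Psi\in C^4(\mathcal H)$ with $I/4\preceq\nabla^2\tilde\Psi\preceq I$ and bounded third and fourth derivatives. The measure $d\tilde\Pi\propto e^{n\langle\bar S,\theta\rangle-n\tilde\Psi}d\mu$ has covariance between $C$ and $4C$. With high probability,*
$$n\|\bar S\|_C\lesssim\sqrt d,\qquad\mathbb E_{\tilde\Pi}\|\theta\|^3\lesssim(d/n)^{3/2},\qquad\tilde\Pi(\|\theta\|>\rho)+\mathrm{TV}(\Pi,\tilde\Pi)\lesssim e^{-cn}.$$

*Proof.* With $\zeta$ as in the proof of Proposition 4.3, put
$$\tilde\Psi=\tfrac14\|\theta\|^2+\zeta(\|\theta\|^2/\rho^2)\big(\Psi-\tfrac14\|\theta\|^2\big).$$
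For $k\le3$, the $k$th derivative of the last bracket is $O(\|\theta\|^{3-k})$. Thus $\nabla^2\tilde\Psi=I/2+O(\rho)$, and a small $\rho<1/6$ gives the required bounds.

On $\mathcal H_J$, the covariance bounds follow from (3) and the Cramér–Rao inequality $\operatorname{Cov}\succeq(\mathbb E\nabla^2U)^{-1}$, which was derived in the proof of Proposition 2.2. They pass to $\tilde\Pi$ by Lemma B.2.

Under $\mathbb P_\theta$, the variable $\langle S,u\rangle$ has cumulant generating function $s\mapsto\Psi(\theta+su)-\Psi(\theta)$ near zero. This gives (R.1) and bounds the fourth moment of $\nabla\ell_\theta[u]$. Higher derivatives of $\ell_\theta$ are bounded and non-random, so (R.2) and (R.3) hold with $\lambda=1/4$.

Splitting sums at $j=d=n^{1/\beta}$ gives $\operatorname{tr}C\asymp d/n$ and $\log\det(I+nQ)\lesssim d$. Since $\mathbb E_{\theta^*}[n^2\|\bar S\|_C^2]=\frac n2\operatorname{tr}C$, Markov's inequality gives $n\|\bar S\|_C\lesssim\sqrt d$.

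Using $\|\theta\|^2/8\le\tilde\Psi\le\|\theta\|^2/2$ and evaluating Gaussian integrals, we obtain
$$\mathbb E_{\tilde\Pi}\,e^{n\|\theta\|^2/16}\le\frac{\int e^{n\langle\bar S,\theta\rangle-n\|\theta\|^2/16}\,d\mu}{\int e^{n\langle\bar S,\theta\rangle-n\|\theta\|^2/2}\,d\mu}\le e^{4n^2\|\bar S\|_C^2}\det(I+nQ)^{1/2}\le e^{O(d)}.$$
This gives the moment bound, and also the tail bound because $d=o(n)$.

Finally, $d\Pi\propto\chi^2d\tilde\Pi$, where $0\le\chi\le1$ and $\chi=1$ on $\{\|\theta\|\le\rho\}$. This gives the bound on $\mathrm{TV}(\Pi,\tilde\Pi)$, together with
$$\mathbb E_\Pi\|\theta\|^2\lesssim d/n,\qquad\mathbb E_\Pi\|\nabla V\|^2=\frac{4\,\mathbb E_{\tilde\Pi}\|\nabla\chi\|^2}{\mathbb E_{\tilde\Pi}\chi^2}\lesssim1,$$
which is (E). ∎
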